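# One Average, One Integral: A Short Proof of the Data-Dependent Greedy Guarantee for Fisher Information Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy maximization of the log-determinant of the Fisher information is nearly optimal when the sample gradients have small inner products. Chang et al. (2026) derive this guarantee from a perturbation bound on marginal gains and the curvature factor $(1-e^{-c})/c$ of Conforti and Cornuéjols. We give short, self-contained proofs of both ingredients. The perturbation bound is one application of Jensen's inequality, which also removes its assumptions and gives the optimal constant $1$. The curvature factor is one integral over a threshold on the greedy gains. It needs no recurrence, linear program, continuous relaxation or rounding.

## 1 Introduction

Information-based data selection chooses $k$ training samples by greedily maximizing a log-determinant. This objective is monotone and submodular, so greedy attains a $1-1/e$ fraction of the optimum (Nemhauser et al., 1978). The main theoretical result behind the SPICE selector (Chang et al., 2026, Corollary 1) replaces this fraction by $(1-e^{-\widehat c})/\widehat c$, where $\widehat c$ is computed from squared gradient inner products.

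That result has two ingredients. The first, their Theorem 4, bounds the decay of a marginal gain. It is proved by a Neumann expansion and a tail estimate, under smallness assumptions on the Fisher matrix. The second, their Theorem 3, is the curvature guarantee of Conforti and Cornuéjols (1984). Its difficulty is that greedy may pick elements of the optimal set, and such picks break the natural recurrence. The proofs we know handle them by comparing linear programs or by an additional induction (Section 3). This leaves a question: *can the guarantee be proved without expanding an inverse and without tracking when greedy meets the optimum?*

It can, and the main idea is to **index the greedy run by the size of its gains instead of by time**. Each threshold $\tau$ gives an upper bound on the optimum. The single weight $d\tau/\tau^2$ combines these bounds, wherever the optimal elements occur in the run.

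We make two contributions.

(1) **Curvature by one integral.** We prove the factor $(1-e^{-c})/c$ for the discrete greedy algorithm and every normalized monotone submodular function. The theorem is classical, and our contribution is the proof.

(2) **Perturbation by one average.** We prove the perturbation bound for all gradients and all scalings, with the best possible constant. Together with (1), this gives the SPICE guarantee with no smallness assumption and a factor at least as large.

## 2 Theoretical Guarantees

This section states the two ingredients and combines them. Their complete proofs are in Appendices A–C.

### 2.1 Preliminaries

Let $\mathcal D$ be a finite set and let $1\le k\le|\mathcal D|$. For $F:2^{\mathcal D}\to\mathbb R$ and $x\notin S$, write $\Delta_x(S)=F(S\cup\{x\})-F(S)$.

**Definition 1 (Fisher utility).** Given vectors $g_x\in\mathbb R^d$ for $x\in\mathcal D$ and a scale $\alpha>0$, set
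$$
\mathbf F_S=\sum_{y\in S}g_yg_y^\top,\qquad F(S)=\log\det(\mathbf I+\alpha\mathbf F_S).
$$

**Definition 2 (Submodularity).** A set function $F$ is *normalized* if $F(\varnothing)=0$ and *monotone* if all its marginal gains are nonnegative. It is *submodular* if $\Delta_x(A)\ge\Delta_x(B)$ whenever $A\subseteq B$ and $x\notin B$.

The Fisher utility has all three properties (Appendix A). The *greedy algorithm* starts from $\varnothing$ and, $k$ times, adds a new element of largest marginal gain, breaking ties arbitrarily. We write $S_{\mathrm{greedy}}$ for its output and $S^*$ for a maximizer of $F$ among sets of size at most $k$.

### 2.2 The $\varepsilon$-Decomposition

We follow Chang et al. in measuring each gain against its value at the empty set.

**Definition 3 (Baseline and perturbation).** For the Fisher utility and $x\notin S$, let $\mathrm{base}_x=\Delta_x(\varnothing)$ and $\varepsilon_x(S)=\Delta_x(S)-\mathrm{base}_x$.

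The formula for $\Delta_x(S)$ in Appendix A gives
$$
\mathrm{base}_x=\log(1+\alpha\|g_x\|^2),\qquad
e^{\varepsilon_x(S)}=\frac{1+\alpha g_x^\top(\mathbf I+\alpha\mathbf F_S)^{-1}g_x}{1+\alpha\|g_x\|^2}. \tag{1}
$$

### 2.3 Approximation via Unconditional $\varepsilon$-Control

The first ingredient turns a bound on the decay of gains into an approximation factor. Throughout, $(1-e^{-c})/c$ is read as $1$ at $c=0$.

**Theorem 1 (Curvature guarantee; Conforti and Cornuéjols, 1984).** *Let $F$ be normalized, monotone and submodular. Suppose that $c\ge0$ satisfies*
$$
\Delta_x(\mathcal D\setminus\{x\})\ge(1-c)\,\Delta_x(\varnothing)\qquad\text{for all }x\in\mathcal D. \tag{2}
$$
*Then*
$$
F(S_{\mathrm{greedy}})\ge\frac{1-e^{-c}}{c}\,F(S^*).
$$

The proof is in Appendix B. The least admissible $c$ is the *total curvature*, and that choice gives Theorem 3 of Chang et al. The value $c=1$ is always admissible and gives the factor $1-1/e$.

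The second ingredient bounds the decay for the Fisher utility.

**Theorem 2 (Perturbation bound).** *For all vectors $(g_y)_{y\in\mathcal D}$, all $\alpha>0$, all $S\subseteq\mathcal D$ and all $x\notin S$,*
$$
0\le-\varepsilon_x(S)\le\frac{\alpha^2\sum_{y\in S}(g_x^\top g_y)^2}{1+\alpha\|g_x\|^2}.
$$

The proof is in Appendix C. Theorem 4 of Chang et al. has an extra factor
$$
C=\frac1{1-\rho-\alpha G_{\max}^2\rho}\ge1
$$
on the right. Its proof requires $\|g_x\|\le G_{\max}$, $\alpha\|\mathbf F_S\|\le\rho<1$ and $\alpha G_{\max}^2\rho<1-\rho$.

**Corollary 1 (Data-dependent guarantee).** *For the Fisher utility, let*
$$
c_0=\max_{x:\,g_x\ne0}\ \frac{\alpha^2\sum_{y\ne x}(g_x^\top g_y)^2}{(1+\alpha\|g_x\|^2)\log(1+\alpha\|g_x\|^2)},
$$
*with $c_0=0$ if all gradients vanish. Then for every $\widehat c\ge c_0$,*
$$
F(S_{\mathrm{greedy}})\ge\frac{1-e^{-\widehat c}}{\widehat c}\,F(S^*).
$$

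*Proof.* Theorem 2 gives $-\varepsilon_x(\mathcal D\setminus\{x\})\le\widehat c\cdot\mathrm{base}_x$ for every $x$, both sides being zero when $g_x=0$. This is (2) with $c=\widehat c$, so Theorem 1 applies. ∎

The explicit parameter of Chang et al., given at the end of their Appendix E, is $\widehat c=Cc_0$. Their Corollary 1 is therefore a special case. Like theirs, this guarantee concerns greedy maximization of $F$ itself, without the conflict penalty used in the SPICE implementation.

## 3 Related Work

Earlier proofs of the curvature factor fall into three groups.

**Linear programs.** Conforti and Cornuéjols (1984, Lemma 5.1) obtain one inequality for each greedy prefix. These inequalities form a linear program that depends on the positions at which greedy picks optimal elements, and the proof compares the programs for different positions. Laitila and Moilanen (2015) and Bian et al. (2017) extend this method. Our inequality (3) is the same prefix inequality, which we reprove, and our integral replaces the analysis that follows it. Averaging prefix bounds is a form of dual fitting, which Chakrabarty and Coté (2023, Section 2.4) carry out for the bound without curvature.

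**Recurrences.** Neagu et al. (2026) use a gap recursion for runs that avoid the optimal set, and a further induction for the other runs (their Lemmas 1 and 5). Their results also cover batches and non-submodular objectives. Chen and Kuhnle (2026, Theorem 1) give a short recurrence for curvature parameters at least $1$, and refer to Conforti and Cornuéjols for parameters below $1$.

**Continuous relaxations.** Vondrák (2010) proves the same factor for the continuous greedy algorithm over any matroid. Chang et al. (2026, Appendix D) take this route, through the multilinear extension, a differential inequality and rounding. The set produced in that way need not be the output of discrete greedy, which is the algorithm in Theorem 1.

Several other ideas used here have precedents. Sharma et al. (2015) use curvature to explain the success of greedy on Gaussian entropy, a log-determinant objective. Random thresholds yield the constant $1-1/e$ in other settings, such as first-price auctions (Syrgkanis and Tardos, 2013). Our Jensen step is the classical inequality $u^\top M^{-1}u\ge1/(u^\top Mu)$ for unit $u$ and positive definite $M$, applied with one extra coordinate. We are not aware of an earlier proof of Theorem 1 by a threshold integral.

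## 4 Conclusion and Future Work

The data-dependent guarantee for Fisher selection follows from an average over eigenvalues and an integral over thresholds. The average removes the series expansion and its assumptions. The integral removes the need to know where greedy meets the optimum. It would be interesting to find similar weights for batch selection or for penalized selection rules.

# Appendix

## A Proof: Basic Properties of the Fisher Utility

This argument is standard. Clearly $F(\varnothing)=0$. For positive definite $M$, we have $\det(M+vv^\top)=(1+v^\top M^{-1}v)\det M$. Hence
$$
\Delta_x(S)=\log\bigl(1+\alpha g_x^\top(\mathbf I+\alpha\mathbf F_S)^{-1}g_x\bigr)\ge0 .
$$
If $A\subseteq B$, then $\mathbf I+\alpha\mathbf F_A\preceq\mathbf I+\alpha\mathbf F_B$. Inversion reverses this order, so $\Delta_x(A)\ge\Delta_x(B)$ for $x\notin B$. ∎

## B Proof: Curvature Guarantee via a Threshold Integral

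*Proof of Theorem 1.* We may assume $c>0$, since the case $c=0$ follows by letting $c\downarrow0$.

Write $G=S_{\mathrm{greedy}}$, and let $\delta_x$ be the gain of $x\in G$ at the step when it is picked. By submodularity and the greedy rule, these gains do not increase along the run. If the last gain is $0$, then no remaining element adds value, so $F(G)=F(\mathcal D)$ and we are done. Otherwise, rescale $F$ so that the last gain is $1$. Then $\delta_x\ge1$ for all $x\in G$.

**One bound for each threshold.** Fix $\tau\ge1$ and let $P=\{x\in G:\delta_x>\tau\}$. This is a proper, possibly empty, prefix of the run. The next greedy gain is at most $\tau$, so $\Delta_y(P)\le\tau$ for every $y\notin P$. We have
$$
F(S^*)+(1-c)\sum_{x\in P\setminus S^*}\delta_x
\;\le\;F(S^*\cup P)\;\le\;
\sum_{x\in P}\delta_x+\tau\bigl(k-|P\cap S^*|\bigr). \tag{3}
$$
For the right inequality, add the elements of $S^*\setminus P$ to $P$ one at a time. Each gains at most $\tau$ by submodularity. For the left inequality, add the elements of $P\setminus S^*$ to $S^*$. If $c\le1$, each gains at least $(1-c)\Delta_x(\varnothing)\ge(1-c)\delta_x$, by (2) and submodularity. If $c>1$, monotonicity suffices.

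After rearranging (3), each $x\in P\cap S^*$ contributes $\delta_x-\tau\le\delta_x-1$, and each $x\in P\setminus S^*$ contributes $c\delta_x$. Since $\delta_x-1\ge0$ on all of $G$,
$$
F(S^*)\le k\tau+\sum_{x\in G\cap S^*}(\delta_x-1)+c\sum_{x\in G\setminus S^*}\delta_x\,\mathbf 1[\tau<\delta_x]. \tag{4}
$$

**Integration.** Integrate (4) against $d\tau/\tau^2$ over $[1,e^c]$, using
$$
\int_1^{e^c}\frac{d\tau}{\tau^2}=1-e^{-c}\le c,\qquad
\int_1^{e^c}\frac{d\tau}{\tau}=c,\qquad
\delta_x\int_1^{\min(\delta_x,\,e^c)}\frac{d\tau}{\tau^2}\le\delta_x-1.
$$
Every $x\in G$, whether or not it lies in $S^*$, contributes at most $c(\delta_x-1)$. Therefore
$$
(1-e^{-c})\,F(S^*)\le ck+c\sum_{x\in G}(\delta_x-1)=c\,F(G).\qquad∎
$$

**Remark (finite budget).** The linear-programming and recurrence proofs in Section 3 give the slightly sharper factor $\bigl(1-(1-c/k)^k\bigr)/c$. Chang et al. neither state nor use it, but the same integral recovers it for $0<c<k$.

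In (4), the term $k\tau$ can be replaced by $k\sigma(\tau)$, where $\sigma(\tau)\in[1,\tau]$ is the gain of the step following $P$. The derivation is unchanged. Now integrate up to $T=(1-c/k)^{-k}$. The total weight is $1-1/T\le c$, by Bernoulli's inequality. The first $k-1$ gains, truncated at $T$ and sorted, give a partition $1=t_0\le t_1\le\dots\le t_k=T$ with $\sigma=t_{j-1}$ on $(t_{j-1},t_j)$. By the AM–GM inequality,
$$
\int_1^T\sigma(\tau)\frac{d\tau}{\tau^2}=\sum_{j=1}^k\Bigl(1-\frac{t_{j-1}}{t_j}\Bigr)\le k\bigl(1-T^{-1/k}\bigr)=c .
$$
The other terms are bounded as before, so $(1-1/T)F(S^*)\le cF(G)$.

## C Proof: Perturbation Bound via Jensen's Inequality

*Proof of Theorem 2.* Let $u_1,\dots,u_d$ be an orthonormal eigenbasis of $\alpha\mathbf F_S$, with eigenvalues $\lambda_i\ge0$, and put $Z=1+\alpha\|g_x\|^2$. Define a random variable $\Lambda\ge0$ by placing mass $\alpha(u_i^\top g_x)^2/Z$ at each $\lambda_i$ and the remaining mass $1/Z$ at $0$. By (1) and the definition of $\mathbf F_S$,
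$$
\mathbb E\,\frac1{1+\Lambda}=e^{\varepsilon_x(S)},\qquad
\mathbb E\Lambda=\frac{\alpha^2g_x^\top\mathbf F_Sg_x}{Z}=\frac{\alpha^2\sum_{y\in S}(g_x^\top g_y)^2}{1+\alpha\|g_x\|^2}.
$$
The function $t\mapsto1/(1+t)$ is convex and at most $1$ on $[0,\infty)$. Jensen's inequality gives $1\ge e^{\varepsilon_x(S)}\ge1/(1+\mathbb E\Lambda)$, and hence
$$
0\le-\varepsilon_x(S)\le\log(1+\mathbb E\Lambda)\le\mathbb E\Lambda.\qquad∎
$$

**Remark (cumulative bound).** Summing Theorem 2 along a run $x_1,\dots,x_k$ with prefixes $S_t$ gives the cumulative estimate in Appendix E of Chang et al., with implied constant $1$:
$$
\sum_{t=1}^k|\varepsilon_{x_t}(S_{t-1})|\le k\alpha^2\max_{|S|\le k}\ \max_{x}\ \sum_{y\in S}(g_x^\top g_y)^2 .
$$

**Remark (sharpness).** Take $S=\{y\}$ and let $g_x=g_y$ be a unit vector. Then $|\varepsilon_x(S)|=\log\bigl(1+\alpha^2/(1+2\alpha)\bigr)$, while the bound in Theorem 2 is $\alpha^2/(1+\alpha)$. Their ratio tends to $1$ as $\alpha\downarrow0$, so the constant $1$ cannot be lowered.
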